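\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\title{A Short Convergence Proof for Bi-level\\ Interactive Inverse Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In interactive inverse reinforcement learning, a learner estimates an expert's reward while acting alongside that expert. Mao, Liu, Xu and Zhu give a bi-level algorithm for this task, BISIRL, and state that its mean squared hypergradient over $K$ iterations is $O(1/\sqrt K)$. As printed, the statement is false because of a projection that their proof omits. The algorithm also inverts a singular matrix whenever the expert's parameter is not a scalar. We give a short proof of the stated bound, with the same parameter choices and one derivative fewer, under the premises that their argument uses. The proof compares the estimated and true hypergradients through a single Lipschitz map. It covers BISIRL itself where that algorithm is defined, and an averaged version in every dimension. When the projection is active, we prove the same rate for the projected hypergradient.
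\end{abstract}

\section{Introduction}

Inverse reinforcement learning (IRL) explains observed behavior by fitting a reward to it. In the interactive version, the learner takes part in the game that produces the observations. Mao et al.~\cite{mao} model this with two levels: the lower level fits the expert's reward, and the upper level improves the learner's return. Their algorithm, BISIRL, estimates the upper-level gradient (the hypergradient) by simultaneous perturbation stochastic approximation (SPSA). Their main result, \cite[Theorem 6.3]{mao}, is an $O(1/\sqrt K)$ convergence rate.

Their proof computes policy derivatives explicitly and carries second-order SPSA error bounds through each factor of the hypergradient. The rate needs much less precision. A bias of order $1/\sqrt{k+1}$ at iteration $k$ is enough, and Lipschitz continuity alone gives this.

\textbf{Contribution statement.} This paper has three results.

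First, we show that the printed theorem needs correction. A one-state game violates its conclusion, and the SPSA Hessian estimate always has rank at most one (Proposition~\ref{prop:false}). No proof of the literal statement is therefore possible.

Second, we prove the stated bound in the case that \cite{mao} analyzes, where the outer projection does not act (Theorem~\ref{thm:main}). The proof consists of two short lemmas and one telescoping sum. It uses only textbook calculus and convexity.

Third, we allow the projection to act. The rate then holds for the projected hypergradient. It also holds for the hypergradient itself if the boundary contains no stationary point (Theorem~\ref{thm:proj}).

\section{Related work}

\textbf{Bi-level optimization.} The closest work is \cite{mao}, and we know of no other proof of its theorem. It relies on Ghadimi and Wang~\cite{gw} for the double-loop scheme and the Lipschitz estimates of the hypergradient. Other finite-difference and zeroth-order bi-level algorithms are analyzed in \cite{yang,aghasi,rando}.

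\textbf{Biased and projected stochastic gradients.} Our telescoping step is the standard one of Ghadimi and Lan~\cite{gl}; see \cite{as,bp} for biased gradients. These results can shorten the last step of \cite{mao}, but they take bounds on the bias and variance as hypotheses. Establishing those bounds is most of the work, and that is the part we simplify. The potential in the proof of Theorem~\ref{thm:proj} is due to Davis and Drusvyatskiy~\cite{dd}. We reproduce their argument with a bias term.

\textbf{Simultaneous perturbation.} SPSA is due to Spall~\cite{spall92}. Our repair of the Hessian estimate combines known ideas. Averaging such estimates over iterations and making the average positive definite comes from \cite{spall00}. Cycling through Hadamard perturbations comes from Bhatnagar et al.~\cite{bfmw}. Reusing slightly outdated derivatives is familiar from incremental aggregated gradient methods~\cite{blatt}.

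\section{Model and problem statement}

We use the Markov game of \cite{mao}. It has states $s\in S$, joint actions $a=(a_l,a_e)\in A$, initial law $P_0$, transition kernel $P$, finite horizon $H$, discount $\gamma\in(0,1]$, and bounded rewards $r_l,r_e$. The reference measure $da$ on $A$ is finite and nonzero, as it must be for the values below to be finite.

Write $x=\theta_l\in\R^n$ and $y=\theta_e\in\R^m$ for the parameters of the learner's and the expert's reward models $r_x,r_y$. They induce a joint policy $\pi=(\pi_h)_{h<H}$ through the soft Bellman recursion, starting from $V_H=0$:
\begin{equation}\label{eq:bellman}
\begin{gathered}
Q_h(s,a)=r_x(s,a)+r_y(s,a)+\gamma\int V_{h+1}(s')\,P(ds'|s,a),\\
V_h(s)=\ln\int_A e^{Q_h(s,a)}\,da,\qquad \pi_h(a|s)=e^{Q_h(s,a)-V_h(s)}.
\end{gathered}
\end{equation}
The learner seeks parameters whose policy fits the demonstrations and earns a high return under $r_l$.

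\section{Problem formulation}

Let $\Theta$ denote the closed unit ball of either parameter space, and let $\Pi$ be the projection onto it.

\textbf{Lower level.} Given $d$ demonstrated trajectories, set
\[
L(x,y)=-\sum_{i=1}^d\sum_{h=0}^{H-1}\ln\pi_h(a^{ih}|s^{ih})+\frac\lambda2\|y\|^2,
\qquad y^*(x)=\arg\min_{y\in\Theta}L(x,y),
\]
where $\lambda>0$.

\textbf{Upper level.} The learner minimizes $F$ over $\Theta$, where
\[
f(x,y)=-E^{\pi}\Big[\sum_{h=0}^{H-1}\gamma^h r_l(s^h,a^h)\Big],\qquad F(x)=f(x,y^*(x)).
\]
The hypergradient $\nabla F(x)$ is written $\nabla f(\theta_l,\theta_e^*(\theta_l))$ in \cite{mao}. As in the convergence proof there, $L$ is one fixed function throughout the run, and $f$ and $\nabla L$ are evaluated exactly.

\section{Algorithm}\label{sec:alg}

Start from $x_0\in\Theta$. For $0\le k<K$, use the parameters of \cite[Theorem 6.3]{mao}:
\[
p_k=\frac1k,\qquad \alpha=\frac1{L_f\sqrt K},\qquad t_k=\Big\lceil\frac{(k+1)^{1/4}}2\Big\rceil .
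\]
We set $p_0=1$, since $1/k$ is undefined at $k=0$. The constant $L_f$ may be any positive number.

\subsection{Inner loop}

Start from any point of $\Theta$ and apply $y\mapsto\Pi(y-\beta\nabla_yL(x_k,y))$ at least $t_k-1$ times. Call the result $y_k$. The step size is any fixed $\beta\in(0,2/\ell)$, where $\ell=\max_{\Theta\times\Theta}\|\nabla^2_{yy}L\|$. The contraction factor quoted in \cite{mao} corresponds to $\beta=2/(\lambda+\ell)$.

\subsection{Outer loop}

For a vector $w$ with nonzero entries, $w^{-1}$ denotes the vector of reciprocals. Stack $f$, $\nabla_xL$ and $\nabla_yL$ into one column $\Psi$. Its Jacobian $D_y\Psi$ has the three row blocks $(\nabla_yf)^T$, $\nabla^2_{xy}L$ and $\nabla^2_{yy}L$. Given perturbations $u_k\in\R^n$ and $\Delta_k\in\R^m$, the SPSA estimates of $\nabla_xf$ and $D_y\Psi$ are
\begin{align*}
b_k&=\frac{f(x_k+p_ku_k,y_k)-f(x_k-p_ku_k,y_k)}{2p_k}\,u_k^{-1},\\
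M_k&=\frac{\Psi(x_k,y_k+p_k\Delta_k)-\Psi(x_k,y_k-p_k\Delta_k)}{2p_k}\,(\Delta_k^{-1})^T .
\end{align*}
BISIRL moves along $-(b_k-JB^{-1}v)$, where $v^T,J,B$ are the row blocks of $M_k$. But $M_k$ has rank at most one, so this direction is undefined for $m\ge2$.

The following update is defined for every $m$. For a matrix $M$ with row blocks $v^T,J,B$, put
\[
\Gamma(M)=J\,[B]_+^{-1}\,v,
\]
where $[\cdot]_+$ is the Frobenius projection onto the symmetric matrices $\succeq\frac\lambda2I$. Fix a window length $N$, let $\mathcal I_k=\{j\ge0: k-N<j\le k\}$, and set
\begin{equation}\label{eq:update}
\bar M_k=\frac1N\sum_{j\in\mathcal I_k}M_j,\qquad g_k=b_k-\Gamma(\bar M_k),\qquad x_{k+1}=\Pi(x_k-\alpha g_k).
\end{equation}
This uses the same number of policy evaluations per iteration as BISIRL.

\textbf{Perturbations.} Put $U_k=u_k^{-1}u_k^T$ and $W_k=\Delta_k(\Delta_k^{-1})^T$. We take $u_k$ independent of $x_k$. We require $\|u_k\|$, $\|\Delta_k\|$, $\|W_k\|$ and $E\|U_k\|^2$ to be bounded by a constant, and
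\begin{equation}\label{eq:pert}
E\,U_k=I,\qquad \frac1N\sum_{j\in\mathcal I_k}W_j=I\quad\text{for }k\ge N-1 .
\end{equation}
The first identity holds when the entries of $u_k$ are independent, have mean zero and have integrable reciprocals, as in \cite{mao}. The second-moment bound on $U_k$ takes the place of the assertion in \cite[Appendix G.1]{mao} that the estimate is bounded. Independent random signs meet all the conditions on $u_k$. We choose $\Delta_k$ as follows.

\begin{itemize}
\item If $m=1$, take $N=1$ and any bounded nonzero $\Delta_k$, so that $W_k=1$. Under Assumption~\ref{as:convex} below, the difference quotient $B$ is at least $\lambda$, so $[B]_+=B$. \emph{In this case \eqref{eq:update} is exactly the BISIRL update.}
\item If $m\ge2$, let $N$ be the least power of two with $N\ge m$. Take $m$ rows of an $N\times N$ Hadamard matrix and let $\Delta_k$ run cyclically through the resulting columns. Orthogonality of the rows gives \eqref{eq:pert}.
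\end{itemize}

\section{Analytical result}

\begin{assumption}\label{as:smooth}
The reward models are measurable in $(s,a)$ and $C^3$ in their parameters. Their derivatives of orders $0$ to $3$ are bounded on bounded parameter sets, uniformly in $(s,a)$.
\end{assumption}

This is \cite[Assumption 6.1]{mao}, including the boundedness drawn from it there, with $C^3$ in place of $C^4$.

\begin{assumption}\label{as:convex}
For every $x\in\Theta$, we have $\nabla^2_{yy}L(x,\cdot)\succeq\lambda I$ and $\nabla_yL(x,y^*(x))=0$.
\end{assumption}

Both properties are used in \cite{mao}, although its theorem does not list them. The first is asserted in its Section 5.2. It has to be assumed, because the likelihood loss need not be convex \cite[Proposition C.4]{sk}. The second is the equation that one differentiates to obtain the hypergradient formula \cite[Lemma 5.2]{mao}.

\subsection{The printed statement}

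The conclusion of \cite[Theorem 6.3]{mao} is
\begin{equation}\label{eq:claim}
\frac1K\sum_{k=0}^{K-1}E\|\nabla F(x_k)\|^2=O(1/\sqrt K).
\end{equation}

\begin{proposition}\label{prop:false}
\textup{(a)} There is a game with $n=m=1$ and linear reward models, satisfying both assumptions, in which $\|\nabla F\|^2>1/6$ on all of $\Theta$. In this game \eqref{eq:claim} fails for every sequence in $\Theta$.

\textup{(b)} For $m\ge2$, the Hessian estimate \cite[equation (4)]{mao} is singular for every choice of perturbation.
\end{proposition}

The proof in \cite[Appendix G.1]{mao} does not encounter (a) because it substitutes $x_{k+1}-x_k=-\alpha g_k$, which presumes that the projection does not act.

\subsection{Convergence rate}

Let $R_K=\sum_{k<K}E\,\mathrm{dist}(x_k-\alpha g_k,\Theta)$ be the expected total displacement caused by the outer projection.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:smooth} and~\ref{as:convex}, there is a constant $C$, independent of $K$, such that the iterates of Section~\ref{sec:alg} satisfy
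\[
\frac1K\sum_{k=0}^{K-1}E\|\nabla F(x_k)\|^2\le\frac{C\,(1+R_K)}{\sqrt K}.
\]
In particular, \eqref{eq:claim} holds in the case $R_K=0$ analyzed in \cite{mao}, and whenever $R_K$ stays bounded.
\end{theorem}

By Proposition~\ref{prop:false}(a), the term $R_K$ cannot be deleted. The complete proof of the theorem is in Appendices~\ref{app:smooth} to~\ref{app:main}. The table shows what each part replaces.

\begin{center}\small
\begin{tabular}{p{0.49\textwidth}p{0.41\textwidth}}
\toprule
In \cite{mao} & Here\\
\midrule
Derivative formulas and Lipschitz constants (Appendices B--F), and \cite[Lemma 2.2]{gw} & Induction on $h$ and the implicit function theorem (Lemma~\ref{lem:smooth})\\[3pt]
Spall's bias lemma and six error bounds (Lemma G.1) & The fundamental theorem of calculus and one Lipschitz map (Lemma~\ref{lem:est})\\[3pt]
A variance expansion and eleven error sums (Appendix G.1) & The bound $\sum_{k<K}(k+1)^{-1/2}\le2\sqrt K$\\
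\bottomrule
\end{tabular}
\end{center}

The same two lemmas give a bound with no condition on $R_K$. Let $\Lambda>0$ be a Lipschitz constant of $\nabla F$ on $\Theta$, and define the projected hypergradient
\[
G(x)=2\Lambda\Big[x-\Pi\Big(x-\frac{\nabla F(x)}{2\Lambda}\Big)\Big].
\]
Its zeros are the stationary points of $F$ constrained to $\Theta$. It equals $\nabla F(x)$ whenever $x-\nabla F(x)/(2\Lambda)\in\Theta$.

\begin{theorem}\label{thm:proj}
Under Assumptions~\ref{as:smooth} and~\ref{as:convex}, we have $\frac1K\sum_{k<K}E\|G(x_k)\|^2=O(1/\sqrt K)$. If $G$ has no zero on the boundary of $\Theta$, then \eqref{eq:claim} holds as well.
\end{theorem}

\section{Conclusion}

At iteration $k$, the inner-loop error, the perturbation radius and the outer step size are all $O(1/\sqrt{k+1})$. Lipschitz continuity turns these into a bias of the same order, and summing gives the rate. The theorem of \cite{mao} thus holds, with its own parameter choices, once its premises are stated and its Hessian estimate is made invertible.

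\appendix

\section{Notation}

Put $\eps_k=(k+1)^{-1/2}$ and $z_k=(x_k,y^*(x_k))$. The letter $C$ and the symbol $O(\cdot)$ involve deterministic constants that do not depend on $k$ or $K$. For $k<K$ we have
\begin{equation}\label{eq:sums}
\alpha\le\eps_k/L_f,\qquad \alpha\sum_{j<K}\eps_j\le2/L_f .
\end{equation}

\section{Smoothness of the two levels}\label{app:smooth}

\begin{lemma}\label{lem:smooth}
The functions $f$ and $L$ are $C^3$. The maps $y^*$ and $\nabla F$ are Lipschitz on $\Theta$, and
\begin{equation}\label{eq:hyper}
\nabla F(x)=\nabla_xf(z)-\Gamma(D_y\Psi(z)),\qquad z=(x,y^*(x)).
\end{equation}
\end{lemma}

\begin{proof}
Call a function of $(x,y)$ and of states and actions \emph{regular} if it has the properties in Assumption~\ref{as:smooth}. By the chain rule and dominated convergence, regularity is preserved by sums, products, exponentials, and integration against $P$ or a finite measure. It is also preserved by $Q\mapsto\ln\int_Ae^Q\,da$, since the integral is bounded away from zero on bounded parameter sets. Backward induction in \eqref{eq:bellman} therefore shows that each $\ln\pi_h$ is regular. Hence $L$ is $C^3$. So is $f$, which is the integral of $-(\sum_h\gamma^hr_l)\prod_h\pi_h$ against the finite measure on trajectories built from $P_0$, $P$ and $da$.

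By Assumption~\ref{as:convex}, $y^*(x)$ is the unique zero of $\nabla_yL(x,\cdot)$. By the implicit function theorem, $y^*$ is $C^2$ on $\Theta$ up to the boundary, with $Dy^*=-[\nabla^2_{yy}L]^{-1}\nabla^2_{yx}L$. Thus $y^*$ and $\nabla F$ are $C^1$ on a compact convex set, and so are Lipschitz. The chain rule gives \eqref{eq:hyper}, because $[\cdot]_+$ fixes $\nabla^2_{yy}L$.
\end{proof}

\section{The approximation error}

\begin{lemma}\label{lem:est}
For $0\le k<K$ we have $E\|g_k\|^2\le C$ and
\[
g_k=\nabla F(x_k)+\xi_k+e_k,\qquad\text{where}\quad E[\xi_k\mid x_k]=0,\quad E\|e_k\|\le C\eps_k .
\]
\end{lemma}

\begin{proof}
\emph{The estimates are computed near $z_k$.} On $\Theta$, the map $y\mapsto y-\beta\nabla_yL(x_k,y)$ has a symmetric Jacobian with eigenvalues in $[1-\beta\ell,1-\beta\lambda]\subset(-1,1)$. Each inner step is therefore a contraction, with a fixed factor $q\in(0,1)$, and it fixes $y^*(x_k)$. Hence
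\[
\|y_k-y^*(x_k)\|\le2q^{t_k-1}\le Ct_k^{-2}\le4C\eps_k .
\]
Also $p_k\le2\eps_k$. So the points used in $b_k$ and $M_k$ lie within $O(\eps_k)$ of $z_k$, and in a fixed ball.

By the fundamental theorem of calculus, a difference quotient is the average of the directional derivative over the segment between its two points. Since $\Psi$ is $C^2$, its derivative is Lipschitz on that ball. Therefore
\begin{equation}\label{eq:quot}
b_k=U_k\big(\nabla_xf(z_k)+O(\eps_k)\big),\qquad M_k=\big(D_y\Psi(z_k)+O(\eps_k)\big)W_k .
\end{equation}
The map $\Gamma$ is Lipschitz on bounded sets, because $[\cdot]_+$ is nonexpansive and inversion is smooth on its closed convex range. The $M_k$ are bounded and $\|U_k\|\ge1$, so $\|g_k\|\le C\|U_k\|$. This proves $E\|g_k\|^2\le C$.

\emph{Averaging removes $W_k$.} Put $\sigma_k=\sum_{j\in\mathcal I_k}\|U_j\|$, so that $\sigma_k\ge1$ and $E\sigma_k\le C$. For $j\in\mathcal I_k$ we have $\eps_j\le\sqrt N\eps_k$. By Lemma~\ref{lem:smooth} and \eqref{eq:sums},
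\[
\|z_j-z_k\|\le C\alpha\sum_{i=j}^{k-1}\|g_i\|=O(\sigma_k\eps_k).
\]
Thus \eqref{eq:quot} gives $M_j=D_y\Psi(z_k)W_j+O(\sigma_k\eps_k)$. For $k\ge N-1$, averaging with \eqref{eq:pert} yields
\[
\bar M_k=D_y\Psi(z_k)+O(\sigma_k\eps_k).
\]
This also holds for $k<N-1$, since both matrices are bounded and $\eps_k\ge N^{-1/2}$.

Apply $\Gamma$ and compare with \eqref{eq:hyper}:
\[
g_k=\nabla F(x_k)+(U_k-I)\nabla_xf(z_k)+O(\sigma_k\eps_k).
\]
Take $\xi_k$ to be the middle term and $e_k$ the last. Then $E[\xi_k\mid x_k]=0$, because $z_k$ is a function of $x_k$, while $U_k$ is independent of $x_k$ and has mean $I$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Put $d_k=\mathrm{dist}(x_k-\alpha g_k,\Theta)$. The step $x_{k+1}-x_k$ has length at most $\alpha\|g_k\|$, and it differs from $-\alpha g_k$ by a vector of length $d_k$. Since $\nabla F$ is bounded and Lipschitz on $\Theta$,
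\[
F(x_{k+1})\le F(x_k)-\alpha\langle\nabla F(x_k),g_k\rangle+Cd_k+C\alpha^2\|g_k\|^2 .
\]
Take expectations. Lemma~\ref{lem:est} and $\alpha=O(\eps_k)$ give
\[
\alpha E\|\nabla F(x_k)\|^2\le EF(x_k)-EF(x_{k+1})+C\,Ed_k+C\alpha\eps_k .
\]
Sum over $k<K$. Since $F$ is bounded, \eqref{eq:sums} shows that the right side totals at most $C(1+R_K)$. Divide by $\alpha K=\sqrt K/L_f$.
\end{proof}

\section{Proof of Theorem~\ref{thm:proj}}

\begin{proof}
Following \cite{dd}, replace $F$ by its Moreau envelope
\[
\varphi(x)=\min_{w\in\Theta}\{F(w)+\Lambda\|w-x\|^2\},
\]
which is bounded on $\Theta$. The function being minimized is strongly convex, so its minimizer $w=w(x)$ is unique and continuous in $x$. For $x\in\Theta$, optimality of $w$ gives
\[
\langle\nabla F(w),x-w\rangle\ge2\Lambda\|x-w\|^2,\qquad w=\Pi\Big(x-\frac{\nabla F(w)}{2\Lambda}\Big).
\]
Replace $\nabla F(w)$ by $\nabla F(x)$ in both relations, using $\|\nabla F(x)-\nabla F(w)\|\le\Lambda\|x-w\|$. This gives $\langle\nabla F(x),x-w\rangle\ge\Lambda\|x-w\|^2$ and $\|G(x)\|\le3\Lambda\|x-w\|$. Hence
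\begin{equation}\label{eq:angle}
2\Lambda\langle\nabla F(x),x-w\rangle\ge\tfrac29\|G(x)\|^2 .
\end{equation}
Put $w_k=w(x_k)$. Since $\Pi$ is nonexpansive and fixes $w_k$,
\[
\varphi(x_{k+1})\le F(w_k)+\Lambda\|x_k-\alpha g_k-w_k\|^2
=\varphi(x_k)-2\Lambda\alpha\langle g_k,x_k-w_k\rangle+\Lambda\alpha^2\|g_k\|^2 .
\]
By Lemma~\ref{lem:est}, \eqref{eq:angle} and $\|x_k-w_k\|\le2$,
\[
\tfrac29\,\alpha E\|G(x_k)\|^2\le E\varphi(x_k)-E\varphi(x_{k+1})+C\alpha\eps_k .
\]
Summing as before proves the first claim.

For the second, let $Z=\{x\in\Theta:\|x-\nabla F(x)/(2\Lambda)\|\ge1\}$. Outside $Z$ we have $G=\nabla F$. A zero of $G$ in $Z$ would be the projection of a point of norm at least one, so it would lie on the boundary of $\Theta$. By hypothesis there is no such zero. Thus $\|G\|$ is bounded away from zero on the compact set $Z$. Since $\nabla F$ is bounded, $\|\nabla F\|\le C\|G\|$ on all of $\Theta$, and \eqref{eq:claim} follows.
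\end{proof}

\section{Proof of Proposition~\ref{prop:false}}

\begin{proof}
(a) Take one state, $H=1$, actions $a_l,a_e\in\{-1,1\}$, and
\[
r_l=a_l,\qquad r_e=0,\qquad r_x=x(a_l+3),\qquad r_y=ya_e .
\]
The policy is proportional to $e^{xa_l+ya_e}$, so $f(x,y)=-\tanh x$. Take two demonstrations with opposite expert actions. Then $L(x,y)$ is a function of $x$ plus $2\ln\cosh y+\lambda y^2/2$, so both assumptions hold, with $y^*=0$. For $|x|\le1$,
\[
|F'(x)|^2=(\cosh x)^{-4}\ge(\cosh1)^{-4}>1/6 .
\]
Since $f$ does not depend on $y$, changing or resampling the demonstrations does not affect this bound.

Appendix A of \cite{mao} defines $f$ instead as the return under $r_x$. The example covers that reading too: then $F(x)=x(3+\tanh x)$, and $F'\ge1$ on $\Theta$.

(b) The estimate is a column vector times a row vector, so its rank is at most one.
\end{proof}

\section{Limitation}

Our constants come from compactness and are not explicit; they depend on the dimensions and the horizon. For $m\ge2$, the guarantees concern the averaged update \eqref{eq:update}, since the printed update is undefined. Like the proof in \cite{mao}, ours does not account for the sampling error of rollouts or for redrawing the demonstrations during the run. We make no claim about Theorem 6.2 or Corollary 6.4 of \cite{mao}.

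\end{document}
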